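\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Deleting points to turn one discrete Ghirlanda-Guerra measure into another.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which discrete random measures satisfying the Ghirlanda-Guerra identities can be obtained from one another by deleting points and renormalizing, when the choice of points may depend on the measure. For every pair of such measures on the same sphere we find the exact infimum of $\E\log(1/Z)$, where $Z$ is the surviving mass. If the target overlap distribution has finitely many atoms, a deletion exists if and only if it moves the overlap distribution stochastically upward, creates no new atoms in it, and nowhere increases its non-atomic part.
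\end{abstract}
\vspace{0.5cm}
Key words: Ghirlanda-Guerra identities, Ruelle probability cascades, optimal coupling.

\section{Introduction and main results.}

Let $\mu=\sum_\alpha w_\alpha\delta_{\xi_\alpha}$ be a discrete random probability measure on the unit ball of a separable Hilbert space, written so that the points $\xi_\alpha$ are distinct. Denote by $R_{\ell,\ell'}$ the scalar products, or overlaps, of an i.i.d.\ sample from $\mu$, and by $\la\cdot\ra$ the average over this sample. The Ghirlanda-Guerra identities \cite{GG} require that
\begin{equation}
\E\la f\psi(R_{1,n+1})\ra=\frac1n\,\E\la f\ra\,\E\la\psi(R_{1,2})\ra+\frac1n\sum_{\ell=2}^n\E\la f\psi(R_{1,\ell})\ra
\label{GG}
\end{equation}
for all $n\geq2$ and all bounded measurable $\psi$ and $f=f((R_{\ell,\ell'})_{\ell,\ell'\leq n})$. We will use the following facts about such measures; see \cite{PU} and \cite[Chapter 2]{PB}. The distribution $\zeta$ of $R_{1,2}$ under $\E\la\cdot\ra$ is carried by $[0,1]$ and has an atom at the largest point $q^*$ of its support. Almost surely, $\|\xi_\alpha\|^2=q^*$ for all $\alpha$, and the points form an ultrametric set. Every distribution $\zeta$ of this kind occurs, and it determines the law of the overlap array, hence the law of $\mu$ up to rotations \cite[Remark 2]{PD}. If $\zeta$ has finite support, then $\mu$ is a Ruelle probability cascade \cite{R}. For general $\zeta$ we will call $\mu$ a {\it $\zeta$-cascade}.

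Panchenko \cite{PD} proved that if the points of a $\zeta$-cascade are deleted by independent fair coin tosses, then the renormalized remainder is again a $\zeta$-cascade. Here we ask which {\it other} cascades can be left behind if one may look at the measure before deleting, and how much mass has to be given up. We are not aware of earlier work on this question. Random weights that are invariant under independent deletion were studied in \cite{SVW}, and \cite{VGS} treats stationary weights when the heaviest point is deleted at a different rate. The relations between cascades in \cite{BS} come from merging points. The closest result in spirit is the theorem of Curien and Haas \cite{CH} that a stable tree can be pruned to a rescaled stable tree of any larger index.

Fix $q^*\in(0,1]$ and let $I=[0,q^*)$. Throughout, $\zeta$ and $\zeta'$ are probability measures on $[0,q^*]$ with an atom at $q^*$. A {\it deletion} is a family of random variables $\eta_\alpha\in\{0,1\}$, with an arbitrary joint law with $\mu$, such that $Z=\sum_\alpha w_\alpha\eta_\alpha>0$ almost surely. We say that it {\it takes $\zeta$ to $\zeta'$} if $\mu$ is a $\zeta$-cascade and
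$$
\mu'=\frac1Z\sum_\alpha w_\alpha\eta_\alpha\delta_{\xi_\alpha}
$$
is a $\zeta'$-cascade. Its {\it cost} is $\E\log(1/Z)$. A {\it partial deletion} is defined in the same way with $\eta_\alpha\in[0,1]$, so it amounts to an arbitrary almost surely bounded change of density.

Write $m(q)=\zeta([0,q])$, $m(q-)=\zeta([0,q))$ and $\theta=\zeta(I)$, and let $\zeta_c$ be the non-atomic part of $\zeta$. Primes will denote the same objects for $\zeta'$. Consider the conditions
\begin{equation}
m'(q)\leq m(q)\ \mbox{ for all } q\in I
\label{A}
\end{equation}
and
\begin{equation}
\zeta_c'\leq\zeta_c\ \mbox{ as measures.}
\label{B}
\end{equation}
For each atom $q\in I$ of $\zeta'$ define, with $1/0=\infty$,
\begin{equation}
c(q)=\sum_{k\geq1}\int_0^1\Bigl(\frac{1}{k\,m(q)-v\,m(q-)}-\frac{1}{k\,m'(q)-v\,m'(q-)}\Bigr)_+dv.
\label{c}
\end{equation}
Let $C(\zeta,\zeta')=\sum_q c(q)$ if (\ref{A}) and (\ref{B}) hold, and $C(\zeta,\zeta')=\infty$ otherwise. We will see that under (\ref{A}) the sum involves only the {\it excess atoms}, those $q\in I$ with $\zeta'(\{q\})>\zeta(\{q\})$. Finally, if $T_1<T_2<\cdots$ are the points of a standard Poisson process on $(0,\infty)$, let
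\begin{equation}
h(\theta)=\E\log\sum_{n\geq1}(T_1/T_n)^{1/\theta},\qquad h(0)=0.
\label{h}
\end{equation}
The sum increases with $\theta$ and has mean $1/(1-\theta)$, so $h$ is finite and continuous on $[0,1)$.

\begin{theorem}\label{Th1} (Optimal deletion)
For all $\zeta$ and $\zeta'$ as above,
\begin{equation}
\inf\,\E\log\frac1Z=h(\theta)-h(\theta')+C(\zeta,\zeta'),
\label{main}
\end{equation}
where the infimum is over the deletions taking $\zeta$ to $\zeta'$, and $\inf\emptyset=\infty$. The infimum is attained when it is finite, and it does not change if partial deletions are allowed.
\end{theorem}

Deletions of infinite cost can achieve very little more.

\begin{theorem}\label{Th2}
If some partial deletion takes $\zeta$ to $\zeta'$, then (\ref{A}) and (\ref{B}) hold, each $c(q)$ is finite, and $\sum_{q>s}c(q)<\infty$ for every $s\in I$ with $m'(s)>0$. Moreover:

(a) If $\zeta'$ has finitely many atoms, then a deletion taking $\zeta$ to $\zeta'$ exists if and only if (\ref{A}) and (\ref{B}) hold and every atom of $\zeta'$ is an atom of $\zeta$.

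(b) If $\zeta'$ has an atom at the smallest point of its support, then such a deletion exists if and only if $C(\zeta,\zeta')<\infty$.
\end{theorem}

Existence is left undecided only when the series $\sum c(q)$ diverges solely because excess atoms accumulate at the left end of the support of $\zeta'$, and $\zeta'$ has no atom there. In that case Theorem \ref{Th1} still excludes deletions of finite cost.
\smallskip

{\it Remark 1.} By Theorem \ref{Th1} and (\ref{cost}) below, there is a deletion from $\zeta$ to $\zeta'$ that always spares the heaviest point if and only if $C(\zeta,\zeta')=0$, that is, $\zeta'\leq\zeta$ on $I$. An example is $\zeta'=t\zeta+(1-t)\delta_{q^*}$ with $0<t<1$, which is the cascade with weights proportional to $w_\alpha^{1/t}$. Thus lowering the temperature can be reproduced exactly, in law, by deleting points.

{\it Remark 2.} Deletion can also move mass upward into an existing atom below $q^*$. Let $q_1<q_2<q^*$ and $0<a'<a<\theta$. If $\zeta=a\delta_{q_1}+(\theta-a)\delta_{q_2}+(1-\theta)\delta_{q^*}$, and $\zeta'$ is the same with $a'$ in place of $a$, then by the Weierstrass product for the gamma function the optimal cost is
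$$
\frac1a\log\Gamma\Bigl(1-\frac a\theta\Bigr)-\frac1{a'}\log\Gamma\Bigl(1-\frac{a'}\theta\Bigr).
$$
Continuous replica symmetry breaking is much more rigid. By Theorem \ref{Th2}, no bounded change of density that preserves (\ref{GG}) can increase the non-atomic part of $\zeta$ on any set, however slightly.

{\it Remark 3.} Suppose that (\ref{A}) and (\ref{B}) hold, that every atom of $\zeta'$ is an atom of $\zeta$, and that $m(q-)$ is bounded away from zero over the excess atoms. Let $e(q)=1-\zeta(\{q\})/\zeta'(\{q\})$. We check at the end of the paper that
\begin{equation}
C(\zeta,\zeta')<\infty\quad\Longleftrightarrow\quad\sum_{q\ \mathrm{excess}}\frac{e(q)^2}{e(q)+m(q)-m'(q)}<\infty.
\label{series}
\end{equation}
So the relative excesses must be square summable if $m-m'$ stays away from zero at these atoms, and summable if $m=m'$ there.
\smallskip

Both halves of (\ref{main}) come from one functional of the weights, an iterated geometric mean that we call the score. Deletion cannot increase the score, which gives the lower bound. For the upper bound, we rank the branches at each vertex of the cascade by score. They then form a pure birth process, which can be thinned without changing the score. The thinning accepts each birth with probability equal to a ratio of rates, a device also used in \cite{CH}. To compute the law of the score we use the marking property of Poisson processes as in \cite{R,BS}, and the independence of the ratios $T_k/T_{k+1}$, see \cite{PY}.

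\section{Cascades with finitely many levels.}

Let us recall the Ruelle cascade. Suppose that $\zeta$ has finite support, with atoms $q_1<\cdots<q_r$ in $I$, and set $\theta_j=m(q_j)$ and $\theta_0=0$. Independently for all $j\leq r$ and $\alpha\in\N^{j-1}$, assign to the children $\alpha1,\alpha2,\ldots$ of $\alpha$ the points $u_{\alpha n}$ of a Poisson process on $(0,\infty)$ with intensity $\theta_jx^{-1-\theta_j}dx$. The weight of a leaf in $\N^r$ is proportional to the product of the $u$'s along its path. Two leaves that first differ in coordinate $j$ have overlap $q_j$. For $r=1$ the ranked weights are proportional to $T_n^{-1/\theta}$, and their law is denoted by $PD(\theta)$. For $r=0$ there is a single point, which we regard as $PD(0)$.

A general cascade can be reduced to this case by {\it rounding}. Partition $I$ into finitely many intervals, single points being allowed, and choose a point in each. Let $\varphi$ send each interval to its chosen point, and let $\varphi(q^*)=q^*$. By ultrametricity, the matrix $\varphi(\xi_\alpha\cdot\xi_\beta)$ is a nonnegative combination of indicators of equivalence relations, so it is the Gram matrix of new distinct points. With the same weights, these points form a $\varphi\zeta$-cascade, where $\varphi\zeta$ is the image measure. In particular, the weights of any $\zeta$-cascade have the law $PD(\theta)$. If $(\eta_\alpha)$ takes $\zeta$ to $\zeta'$, then the same variables take $\varphi\zeta$ to $\varphi\zeta'$. Rounding does not affect the quantity
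$$
X=\log\frac{\max_\alpha w_\alpha}{\max_\alpha w_\alpha\eta_\alpha}\in[0,\infty).
$$

\begin{lemma}\label{Lbasic}
If a partial deletion takes $\zeta$ to $\zeta'$, then $\zeta'\ll\zeta$, condition (\ref{A}) holds, and
\begin{equation}
\E\log\frac1Z=h(\theta)-h(\theta')+\E X.
\label{cost}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Absolute continuity follows from $Z\mu'\leq\mu$. For $q\in I$, consider the classes of the equivalence relation $\xi_\alpha\cdot\xi_\beta>q$. Replacing the classes by orthonormal vectors preserves (\ref{GG}), so their ranked masses $v_n$ have the law $PD(m(q))$. Hence $\log v_n/\log n\to-1/m(q)$ almost surely, and similarly for $\mu'$. Since $Zv_n'\leq v_n$, we get (\ref{A}).

If $W$ and $W'$ are the largest weights of $\mu$ and $\mu'$, then $X=\log W-\log(ZW')$. By (\ref{h}), $\E\log W=-h(\theta)$ and $\E\log W'=-h(\theta')$, which proves (\ref{cost}).
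\qed

\begin{lemma}\label{Lc}
Assume (\ref{A}), and let $q\in I$, $b=\zeta(\{q\})$ and $b'=\zeta'(\{q\})>0$.

(i) We have $c(q)=0$ if and only if $b'\leq b$.

(ii) If $b=0$, then $c(q)=\infty$. If $b>0$, then the $k$th integrand in (\ref{c}) is at most $(kb)^{-2}$, so $c(q)<\infty$.

(iii) If $b'\geq(1+\eps)b>0$ with $0<\eps\leq1$, then $c(q)\geq\eps^2/12$.
\end{lemma}

\noindent\textbf{Proof.}
Let $d=m(q)-m'(q)$ and $d_-=m(q-)-m'(q-)$. These numbers lie in $[0,1]$, and $d_--d=b'-b$. The denominators in (\ref{c}) are
\begin{equation}
D=kb+(k-v)m(q-),\qquad D'=kb'+(k-v)m'(q-),
\label{D}
\end{equation}
and $D'-D=vd_--kd$. This gives (i). If $b=0$ and $k=1$, then $D\leq1-v$ and $D'\geq b'$, so the integral diverges. If $b>0$, the integrand is at most $(D'-D)_+/D^2\leq(kb)^{-2}$. For (iii), take $k=1$ and $1-v\leq\eps b/2$. Then $D\leq(1+\eps/2)b$ and $D'\geq(1+\eps)b$, so the integrand is at least $\eps/(6b)$.
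\qed

For the rest of this section $\zeta$ has finite support. Consider an array $\lambda$ with finitely many nonzero entries such that
$$
1=\lambda_{j,0}\geq\lambda_{j,1}\geq\lambda_{j,2}\geq\cdots\geq0\quad\mbox{for } 1\leq j\leq r.
$$
Given summable nonnegative weights on $\N^r$, we define the {\it score} $V_\alpha$ of each vertex recursively. The score of a leaf is its weight. If $\alpha\in\N^{j-1}$ and $V_{(1)}\geq V_{(2)}\geq\cdots$ are the ranked scores of its children, then
\begin{equation}
V_\alpha=\prod_{k\geq1}V_{(k)}^{\,\lambda_{j,k-1}-\lambda_{j,k}},
\label{score}
\end{equation}
with $0^0=1$. The ranking exists because a score never exceeds the largest weight below its vertex. Let $V$ be the score of the root. The exponents in (\ref{score}) are nonnegative and add up to one, so $V$ is nondecreasing in the weights and homogeneous of degree one. If $\lambda_{j,k}=0$ for all $j$ and all $k\geq1$, which we write as $\lambda=0$, then $V$ equals the largest weight $W$.

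Now take a cascade, relabel the children of each vertex in decreasing order of score, and define the {\it spacings} $S_{\alpha,k}=\log(V_{\alpha k}/V_{\alpha(k+1)})$. By (\ref{score}),
\begin{equation}
\log V_{\alpha n}-\log V_\alpha=\sum_{k\geq1}\lambda_{j,k}S_{\alpha,k}-\sum_{k<n}S_{\alpha,k},\qquad\alpha\in\N^{j-1}.
\label{recover}
\end{equation}
Thus the spacings determine the normalized weights, by a rule that depends only on $\lambda$.

\begin{lemma}\label{Lscore}
In a $\zeta$-cascade the spacings are independent, and for $\alpha\in\N^{j-1}$ the spacing $S_{\alpha,k}$ is exponential with rate
\begin{equation}
\rho_{j,k}=k\theta_j-(1-\lambda_{j,k})\theta_{j-1}.
\label{rates}
\end{equation}
Moreover, $\E\log(W/V)=P(\lambda)$, where
\begin{equation}
P(\lambda)=\sum_{j\leq r}\sum_{k\geq1}\int_{1-\lambda_{j,k}}^1\frac{dv}{k\theta_j-v\theta_{j-1}}.
\label{P}
\end{equation}
If $r\geq1$ and $\lambda_{1,1}=0$, then with $L=2\E|\log T_1|$ we have
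\begin{equation}
\E\bigl|\log(W/V)-P(\lambda)\bigr|\leq L/\theta_1.
\label{fluct}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
By homogeneity we may use the unnormalized weights. For $0\leq a<\theta_1$, let $N_a(\lambda)=(\E V^a)^{1/a}$, understood as $\exp\E\log V$ when $a=0$. We prove the following by induction on $r$, with $\theta_0=a$ in (\ref{rates}) and (\ref{P}):
\begin{itemize}
\item $0<N_a(\lambda)<\infty$ and $\log N_a(0)-\log N_a(\lambda)=P(\lambda)$;
\item after the change of density $V^a/\E V^a$, the spacings have the stated law.
\end{itemize}
The case $a=0$ gives the first two assertions of the lemma.

For $r=0$ we have $V=1$ and there is nothing to prove. Let $r\geq1$. The children of the root have scores $u_nY_n$, where the $Y_n$ are the scores of i.i.d.\ cascades with parameters $\theta_2,\ldots,\theta_r$. Let $\Sigma_n$ be the arrays of spacings of these cascades. We apply the induction hypothesis to them with exponent $\theta_1$, and write $M(\lambda)=(\E Y_1^{\theta_1})^{1/\theta_1}$. By the marking and mapping theorems, $(u_nY_n,\Sigma_n)_{n\geq1}$ is a Poisson process with intensity
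$$
M(\lambda)^{\theta_1}\,\theta_1x^{-1-\theta_1}dx\otimes Q,
$$
where $Q$ is the law of $\Sigma_1$ after the change of density $Y_1^{\theta_1}/\E Y_1^{\theta_1}$. Therefore the ranked scores of the children can be written as $M(\lambda)T_n^{-1/\theta_1}$, and the arrays attached to them are i.i.d.\ with law $Q$ and independent of $(T_n)$. By induction, $Q$ is the required law.

The spacings at the root are $S_k=\theta_1^{-1}\log(T_{k+1}/T_k)$. For every $K$, the variables $S_1,\ldots,S_K,T_{K+1}$ are independent, and $S_k$ is exponential with rate $k\theta_1$. For all large $K$,
\begin{equation}
V=M(\lambda)\,T_{K+1}^{-1/\theta_1}\exp\sum_{k\leq K}(1-\lambda_{1,k})S_k.
\label{Vroot}
\end{equation}
Since $a<\theta_1$, this shows that $0<N_a(\lambda)<\infty$. It also shows that the change of density $V^a/\E V^a$ keeps $S_1,\ldots,S_K$ independent, changes their rates to $k\theta_1-(1-\lambda_{1,k})a$, and leaves the attached arrays independent of them with the same law. As $K$ is arbitrarily large, this proves the claim about the spacings. Finally, (\ref{Vroot}) gives
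$$
\log N_a(\lambda)=\log M(\lambda)+\sum_{k\leq K}\int_0^{1-\lambda_{1,k}}\frac{dv}{k\theta_1-va}+\kappa,
$$
where $\kappa$ depends only on $K$, $a$ and $\theta_1$. Subtracting this from the same formula for $\lambda=0$ completes the induction.

If $\lambda_{1,1}=0$, then $P(\lambda)=\log M(0)-\log M(\lambda)$, and both $V/M(\lambda)$ and $W/M(0)$ are distributed as $T_1^{-1/\theta_1}$. This proves (\ref{fluct}).
\qed

Next we choose $\lambda$. Suppose that $\zeta'\ll\zeta$ and that (\ref{A}) holds. Let $\theta_j'=m'(q_j)$, $\theta_0'=0$ and $d_j=\theta_j-\theta_j'\geq0$. Define $\rho_{j,k}'$ and $P'(\lambda)$ by (\ref{rates}) and (\ref{P}) with the parameters $\theta_j'$. For $k\geq1$ set
\begin{equation}
\lambda_{j,k}=\mathrm{Leb}\{v\in[0,1]:vd_{j-1}>kd_j\}.
\label{lambda}
\end{equation}
This is nonincreasing in $k$. It vanishes unless $q_j$ is an excess atom, and in particular it vanishes for $j=1$. For $q=q_j$, the $k$th integrand in (\ref{c}) is positive exactly when $v>1-\lambda_{j,k}$. Hence, if we replace the entries with $k>K$ by zero, then
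\begin{equation}
P(\lambda)-P'(\lambda)=C_K,
\label{CK}
\end{equation}
where $C_K$ is the part of the sum $C(\zeta,\zeta')$ with $k\leq K$.

\begin{lemma}\label{Llower}
If $\zeta$ has finite support and a partial deletion takes $\zeta$ to $\zeta'$, then $\E X\geq C(\zeta,\zeta')$. If in addition $r\geq1$ and $\theta_1'>0$, then
\begin{equation}
\Prob\bigl(X\geq C(\zeta,\zeta')-4L/\theta_1'\bigr)\geq1/2.
\label{median}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
By Lemma \ref{Lbasic} we can use the array (\ref{lambda}), truncated at $K$. Let $V'$ and $W'$ be the score and the largest weight of $\mu'$ on the tree of $\mu$. If $q_j$ is not an atom of $\zeta'$, then almost surely each vertex in $\N^{j-1}$ has at most one child of positive $\mu'$-mass. Also $\lambda_{j,1}=0$ in this case, so level $j$ can be removed without changing $V'$. Thus Lemma \ref{Lscore} applies to $\mu'$ and gives $\E\log(W'/V')=P'(\lambda)$.

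Since $w_\alpha\eta_\alpha\leq w_\alpha$, monotonicity and homogeneity of the score give $ZV'\leq V$. Equivalently,
\begin{equation}
X\geq\log(W/V)-\log(W'/V').
\label{dual}
\end{equation}
By (\ref{CK}), the right side has mean $C_K$. If $\theta_1'>0$, then by (\ref{fluct}) its mean absolute deviation from $C_K$ is at most $2L/\theta_1'$, so Markov's inequality gives (\ref{median}) with $C_K$ in place of $C(\zeta,\zeta')$. Letting $K\to\infty$ proves both claims.
\qed

Equality holds in (\ref{dual}) when the deletion preserves the score. We now construct such a deletion.

\begin{lemma}\label{Lupper}
Suppose that $\zeta$ and $\zeta'$ have the same finite support and that $\theta_j'<\theta_j$ for $1\leq j\leq r$. Then some deletion takes $\zeta$ to $\zeta'$ with $\E X=C(\zeta,\zeta')$.
\end{lemma}

\noindent\textbf{Proof.}
Use the array (\ref{lambda}). Since $d_j>0$ for $j\geq1$, it has finitely many nonzero entries and needs no truncation. Let $K_j$ be the number of $k\geq1$ with $\lambda_{j,k}>0$. We have $\rho_{j,k}-\rho_{j,k}'=kd_j-(1-\lambda_{j,k})d_{j-1}$, so
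\begin{equation}
\rho_{j,k}'=\rho_{j,k}\ \mbox{ for } k\leq K_j,\qquad 0<\rho_{j,k}'\leq\rho_{j,k}\ \mbox{ for all } k.
\label{compare}
\end{equation}
Also $\rho_{j,k+1}-\rho_{j,k}\geq\theta_j-\theta_{j-1}>0$.

Take a $\zeta$-cascade with the children of each vertex ranked by score. For $\alpha\in\N^{j-1}$, say that the child $\alpha n$ is born at time $\sum_{k<n}S_{\alpha,k}$. By Lemma \ref{Lscore}, the number of children is a pure birth process that starts from $1$ and has rate $\rho_{j,k}$ in state $k$. It does not explode, because the rates grow linearly.

Accept the first child. If a child is born when $k$ children are present and $\ell$ of them have been accepted, accept it with probability
$$
\rho_{j,\ell}'/\rho_{j,k},
$$
using fresh randomness. This ratio is at most one, since $\ell\leq k$. The number of accepted children then jumps from $\ell$ to $\ell+1$ at rate $\rho_{j,\ell}'$, whatever the value of $k$. Consequently, infinitely many children are accepted, and the gaps between their birth times are independent exponential variables with rates $\rho_{j,1}',\rho_{j,2}',\ldots$ By (\ref{compare}), the first $K_j+1$ children are always accepted.

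Do this independently at every vertex. Retain the root and, recursively, the accepted children of retained vertices. Let $\eta_\alpha=1$ exactly on the retained leaves.

Each retained vertex has the same score for the weights $(w_\alpha\eta_\alpha)$ as for $(w_\alpha)$. This follows by induction from the leaves: the accepted children keep their scores, the other children get score zero, and (\ref{score}) uses only the first $K_j+1$ children. Hence the spacings of the retained tree are exactly the gaps between accepted births. Which vertices of a given depth are retained is decided by the randomness at smaller depths, so these spacings are independent with rates $\rho_{j,k}'$. By Lemma \ref{Lscore} for $\zeta'$ and by (\ref{recover}), $\mu'$ is a $\zeta'$-cascade.

The score of the root is preserved, so equality holds in (\ref{dual}). Therefore $\E X=P(\lambda)-P'(\lambda)=C(\zeta,\zeta')$.
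\qed

\section{Proofs of the main results.}

Two more lemmas carry the upper and lower bounds over to general $\zeta$.

\begin{lemma}\label{Llimit}
Suppose that $\zeta_n\to\zeta$ and $\zeta_n'\to\zeta'$ weakly, and that $\zeta_n(I)=\zeta(I)$ for all $n$. If there are deletions taking $\zeta_n$ to $\zeta_n'$ whose costs have upper limit at most $a<\infty$, then some deletion takes $\zeta$ to $\zeta'$ with cost at most $a$.
\end{lemma}

\noindent\textbf{Proof.}
The case $\theta=0$ is trivial. Otherwise, index the points of each $\zeta_n$-cascade in decreasing order of weight. Regard the weights, the Gram matrix and the deletion as a random element of $\ell^1\times[0,1]^{\N\times\N}\times\{0,1\}^{\N}$. The first coordinate has the fixed law $PD(\theta)$ and the other two spaces are compact, so these elements are tight. By Skorokhod's theorem we may assume that a subsequence converges almost surely.

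Convergence in $\ell^1$ implies that $Z_n\to Z$. Fatou's lemma gives $\E\log(1/Z)\leq a$, so $Z>0$ almost surely. The limiting matrix is the Gram matrix of some points of squared norm $q^*$, and this defines $\mu$ and $\mu'$. Averages of continuous functions of the overlaps converge, both before and after deletion. Hence $\mu$ and $\mu'$ have overlap distributions $\zeta$ and $\zeta'$ and satisfy (\ref{GG}), first for continuous and then for measurable functions. The points are distinct because $\E\sum_\alpha w_\alpha^2=1-\theta=\zeta(\{q^*\})$.
\qed

\begin{lemma}\label{Lround}
Assume (\ref{A}) and $\zeta'\ll\zeta$. Let $J=I$, or $J=(s,q^*)$ with $s\in I$. Let $C_J$ be the supremum of $C(\varphi\zeta,\varphi\zeta')$ over all roundings in the first case, and over those having $[0,s]$ as a cell in the second. Then $C_J\geq\sum_{q\in J}c(q)$, and $C_J=\infty$ unless $\zeta_c'\leq\zeta_c$ on $J$.
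\end{lemma}

\noindent\textbf{Proof.}
Rounding preserves (\ref{A}), and it preserves $c(q)$ if $\{q\}$ is a cell. Making any finite set of atoms in $J$ into cells proves the first claim.

Suppose that $\zeta_c'\leq\zeta_c$ fails on $J$. Then there are an interval $J_0\subseteq J$ and numbers $\eps\in(0,1]$ and $\gamma>0$ such that
$$
\zeta_c'(J_0)-(1+\eps)\zeta_c(J_0)\geq2\gamma.
$$
Given $\delta>0$, choose a finite set $F$ outside of which the atoms of $\zeta$ have total mass at most $\gamma/2$ and each atom of $\zeta'$ has mass at most $\delta$. Then
$$
\zeta'(J_0\setminus F)-(1+\eps)\zeta(J_0\setminus F)\geq\gamma.
$$
Cut $J_0\setminus F$ into finitely many intervals of $\zeta'$-measure at most $\delta$. At least $\gamma/\delta$ of these intervals $E$ satisfy $\zeta'(E)>(1+\eps)\zeta(E)$. Use them as cells of a rounding. By Lemma \ref{Lc}(iii), $C_J\geq\gamma\eps^2/(12\delta)$, and $\delta$ is arbitrary.
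\qed

\noindent\textbf{Proof of Theorem \ref{Th1}.}
Suppose that a partial deletion takes $\zeta$ to $\zeta'$. Since rounding does not change $X$, Lemmas \ref{Lbasic}, \ref{Llower} and \ref{Lround} give $\E X\geq C_I\geq C(\zeta,\zeta')$. By (\ref{cost}), the cost is at least the right side of (\ref{main}). It remains to find a deletion of at most this cost when $C(\zeta,\zeta')<\infty$.

First let $\zeta$ have finite support. By (\ref{B}) and Lemma \ref{Lc}(ii), $\zeta'\ll\zeta$. For $0<\eps<1/2$, the measures $\zeta$ and
$$
\zeta_\eps'=(1-2\eps)\zeta'+\eps\zeta+\eps\delta_{q^*}
$$
satisfy the assumptions of Lemma \ref{Lupper}. We have $C(\zeta,\zeta_\eps')\to C(\zeta,\zeta')$ as $\eps\to0$. Indeed, the points $q_j$ that are not atoms of $\zeta'$ contribute zero by Lemma \ref{Lc}(i), and at the others dominated convergence applies by Lemma \ref{Lc}(ii). Since $h$ is continuous, (\ref{cost}) and Lemma \ref{Llimit} give the required deletion.

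In the general case, list the excess atoms as $p_1,p_2,\ldots$; the list may be finite or empty. Obtain $\zeta_n'$ from $\zeta'$ by moving the mass $\zeta'(\{p_i\})-\zeta(\{p_i\})$ from $p_i$ to $q^*$ for every $i>n$. Then $\zeta_n'\to\zeta'$ in total variation and $\zeta_n'\leq\zeta'$ on $I$. By (\ref{B}), we also have $\zeta_n'\leq\zeta$ on $I\setminus\{p_i:i\leq n\}$.

Let $\varphi_n$ be a rounding whose cells have length at most $1/n$ and include $\{p_i\}$ for $i\leq n$. The pair $(\varphi_n\zeta,\varphi_n\zeta_n')$ satisfies (\ref{A}), and its only excess atoms are these $p_i$. At each of them, the denominator $D$ in (\ref{D}) is the same as for $(\zeta,\zeta')$, while $D'$ is no larger. Therefore
$$
C(\varphi_n\zeta,\varphi_n\zeta_n')\leq C(\zeta,\zeta').
$$
By the case of finite support, some deletion takes $\varphi_n\zeta$ to $\varphi_n\zeta_n'$ with cost at most $h(\theta)-h(\zeta_n'(I))+C(\zeta,\zeta')$. Lemma \ref{Llimit} finishes the proof.
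\qed

\noindent\textbf{Proof of Theorem \ref{Th2}.}
Lemma \ref{Lbasic} gives (\ref{A}) and $\zeta'\ll\zeta$, so each $c(q)$ is finite by Lemma \ref{Lc}(ii). Since $X$ is finite almost surely, there is a number $x$ with $\Prob(X>x)<1/2$. Take $s\in I$ with $m'(s)>0$. For every rounding that has $[0,s]$ as a cell, (\ref{median}) applies with $\theta_1'=m'(s)$ and gives
$$
C(\varphi\zeta,\varphi\zeta')\leq x+4L/m'(s).
$$
By Lemma \ref{Lround}, $\sum_{q>s}c(q)<\infty$ and $\zeta_c'\leq\zeta_c$ on $(s,q^*)$. Letting $s$ decrease to the smallest point of the support of $\zeta'$ proves (\ref{B}). If there is no such $s$, then $\zeta'=\delta_{q^*}$ and (\ref{B}) is trivial.

Under the assumption of either (a) or (b), these necessary conditions imply that $C(\zeta,\zeta')<\infty$, which is sufficient by Theorem \ref{Th1}. In case (a), Lemma \ref{Lc}(ii) shows that $C(\zeta,\zeta')<\infty$ is equivalent to the three stated conditions.
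\qed

\noindent\textbf{Proof of (\ref{series}).}
At an excess atom $q$, use the notation of Lemma \ref{Lc} and its proof, and let $a=m(q-)$ and $\Delta=b'-b$. For $k\geq2$ we have $D'-D\leq\Delta$ and $D\geq(k-1)a$, so these terms have a finite sum over all $k$ and $q$. An atom with $b'>2b$ contributes a finite amount, at least $1/12$, to both series in (\ref{series}). We may therefore assume that $b'\leq2b$.

For $k=1$ and $u=1-v$, we have $D=b+au$ and $D'-D=\Delta-ud_-$. The integrand is positive for $u<u_0=\Delta/d_-\leq1$, and there $D\leq D'\leq2D$. So the term $k=1$ is within an absolute constant factor of
$$
\Delta\int_0^{u_0}\frac{du}{(b+au)^2}=\frac{(\Delta/b)^2}{d_-+a\Delta/b}.
$$
Since $e(q)\leq\Delta/b\leq2e(q)$, $d\leq d_-\leq d+e(q)$, and $a$ is bounded away from zero, this is comparable to $e(q)^2/(e(q)+d)$.
\qed

\begin{thebibliography}{99}

\bibitem{BS} Bolthausen, E., Sznitman, A.-S. (1998) On Ruelle's probability cascades and an abstract cavity method. {\it Comm. Math. Phys.} {\bf 197}, 247--276.

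\bibitem{CH} Curien, N., Haas, B. (2013) The stable trees are nested. {\it Probab. Theory Related Fields} {\bf 157}, 847--883. arXiv:1207.5418.

\bibitem{GG} Ghirlanda, S., Guerra, F. (1998) General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. {\it J. Phys. A} {\bf 31}, 9149--9155.

\bibitem{PD} Panchenko, D. (2011) A deletion-invariance property for random measures satisfying the Ghirlanda-Guerra identities. arXiv preprint.

\bibitem{PU} Panchenko, D. (2013) The Parisi ultrametricity conjecture. {\it Ann. of Math.} {\bf 177}, 383--393.

\bibitem{PB} Panchenko, D. (2013) {\it The Sherrington-Kirkpatrick Model.} Springer, New York.

\bibitem{PY} Pitman, J., Yor, M. (1997) The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. {\it Ann. Probab.} {\bf 25}, 855--900.

\bibitem{R} Ruelle, D. (1987) A mathematical reformulation of Derrida's REM and GREM. {\it Comm. Math. Phys.} {\bf 108}, 225--239.

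\bibitem{SVW} Starr, S., Vermesi, B., Wei, A. (2012) About thinning invariant partition structures. arXiv:1106.0267.

\bibitem{VGS} Varghese, G., Graham, K., Starr, S. (2026) Two-type thinning with alternative leader rate for random partition structures. arXiv:2611.34173.

\end{thebibliography}

\end{document}
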